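\documentclass[11pt, journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\newcommand{\GT}{\textbf{\texttt{GT-SVRG}}}

\begin{document}
\title{Variance-Reduced Decentralized Optimization with Gradient Tracking:
A Short Proof for \GT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xin, Khan and Kar~\cite{XKK} bound the number of component gradients that a node
running \GT{} needs for accuracy $\epsilon$ by
$\mc{O}\big((M+Q^2/(1-\sigma)^2)\log\frac1\epsilon\big)$. Here $M$ is the largest local
sample size, $Q$ is the condition number, and $1-\sigma$ is the spectral gap of the
network. We give a self-contained proof that consists of four elementary inequalities
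and one induction. It treats the SVRG snapshot as a delayed iterate, and it uses neither
a variance computation nor a matrix recursion. Only the global objective has to be
strongly convex, and all constants are explicit. The proof therefore also removes the
factor $\log Q$ from the bound in the journal version~\cite{XKKj}.
\end{abstract}

\section{Introduction}
Suppose that $n$ nodes, which communicate only with their neighbors, wish to solve
\[
\mbox{P1}:\quad \min_{x\in\R^p} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),
\qquad f_i(x)\triangleq\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(x),
\]
where the components $f_{i,j}$ are known to node $i$ alone. Gradient
tracking~\cite{Xu,NEXT,QuLi,DIGing,PuNedic} compensates for the differences between the
$f_i$, and SVRG~\cite{SVRG} compensates for the noise of sampling one component at a
time. The method \GT{} of Xin, Khan and Kar~\cite{XKK}, recalled in
Algorithm~\ref{alg}, combines the two. This paper gives a simpler proof of their main
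theorem.

\begin{algorithm}[H]
\caption{\GT{}~\cite{XKK}, as run by node $i$}\label{alg}
\begin{algorithmic}[1]
\Require Any $x_i^{0,0}\in\R^p$, step-size $\alpha>0$, inner-loop length $K\ge1$,
weights $W=\{w_{ir}\}$.
\State $y_i^{0,0}=v_i^{0,0}=\nabla f_i(x_i^{0,0})$
\For{$t=0,1,2,\dots$}
\State Store the snapshot $x_i^{t,0}$ and its full local gradient $\nabla f_i(x_i^{t,0})$.
\For{$k=0,\dots,K-1$}
\State $x_i^{t,k+1}=\sum_r w_{ir}x_r^{t,k}-\alpha y_i^{t,k}$
\State Draw $s=s_i^{t,k+1}$ uniformly from $\{1,\dots,m_i\}$, independently of the past.
\State $v_i^{t,k+1}=\nabla f_{i,s}(x_i^{t,k+1})-\nabla f_{i,s}(x_i^{t,0})
+\nabla f_i(x_i^{t,0})$
\State $y_i^{t,k+1}=\sum_r w_{ir}y_r^{t,k}+v_i^{t,k+1}-v_i^{t,k}$
\EndFor
\State $(x_i^{t+1,0},y_i^{t+1,0},v_i^{t+1,0})=(x_i^{t,K},y_i^{t,K},v_i^{t,K})$
\EndFor
\end{algorithmic}
\end{algorithm}

The hypotheses are as follows, with $|\cdot|$ denoting the Euclidean norm.

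\begin{assump}\label{sc}
The global objective $f$ is $\mu$-strongly convex, with $\mu>0$.
\end{assump}
\noindent This is weaker than the assumption in~\cite{XKK} that every $f_{i,j}$ is
$\mu$-strongly convex. We write $x^*$ for the minimizer of $f$.

\begin{assump}\label{smooth}
For all $i,j$ and all $x,y\in\R^p$, we have
$|\nabla f_{i,j}(x)-\nabla f_{i,j}(y)|\le L|x-y|$.
\end{assump}

\begin{assump}\label{net}
The matrix $W$ is doubly stochastic and primitive.
\end{assump}

Put $M\triangleq\max_i m_i$ and $Q\triangleq L/\mu\ge1$, and let $\sigma$ be the second
largest singular value of $W$. The bound below is infinite if $\sigma=1$, so we take
$\sigma<1$ throughout.

\begin{theorem}\label{main}
Under Assumptions~\ref{sc}--\ref{net}, run \GT{} with
$\alpha=\frac{(1-\sigma)^2}{50QL}$ and
$K=\big\lceil\frac{200Q^2}{(1-\sigma)^2}\big\rceil$. Then it reaches
$\sum_i\E|x_i^{t,0}-x^*|^2\le\epsilon$ after
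\[
\mc{O}\left(\left(M+\frac{Q^2}{(1-\sigma)^2}\right)\log\frac1\epsilon\right)
\]
component gradient evaluations per node.
\end{theorem}

As in~\cite{XKK}, the notation suppresses a weighted initial error inside the logarithm.
The exact count is given in~\eqref{count}.

\textbf{Comparison with related work:}
Table~\ref{tab} lists the bounds for \GT{}. The inner loop in~\cite[Theorem~3]{XKK} has
length proportional to $\log(20c)$, where $c$ is an equivalence constant between two
problem-dependent norms and is not estimated there. The journal
version~\cite[Theorem~2]{XKKj} works under Assumption~\ref{sc} and has a factor
$\log Q$ instead. Better dependence on $Q$ is known for other algorithms, for example a
loopless method with symmetric weights~\cite{LLF} and a form of
\textbf{\texttt{GT-SAGA}}~\cite{Huang}. Those algorithms refresh their stored gradients
at random times, and the results do not cover Algorithm~\ref{alg}.

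\begin{table}[!h]
\caption{Component gradient evaluations per node for \GT}\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}\hline
\textbf{Analysis} & \textbf{Convexity assumed} &
\textbf{Order of the factor multiplying $\log\frac1\epsilon$}\\\hline
\cite{XKK} & every $f_{i,j}$ strongly convex & $M+Q^2\log(20c)/(1-\sigma)^2$\\\hline
\cite{XKKj} & $f$ strongly convex & $M+Q^2\log Q/(1-\sigma)^2$\\\hline
Theorem~\ref{main} & $f$ strongly convex & $M+Q^2/(1-\sigma)^2$\\\hline
Remark~\ref{convex} & $f$ strongly convex, every $f_i$ convex &
$M+Q^2+Q^{3/2}/(1-\sigma)^2$\\\hline
\end{tabular}
\end{table}

\textbf{Comparison with the original proof:}
Most of the work in~\cite{XKK} lies in two steps, and both disappear here. The first is
the bound on the tracking error (Lemma~10 there), which requires the difference of two
consecutive SVRG estimators and its correlation with the tracker. We subtract the
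estimator from the tracker and use root-mean-square norms, after which the triangle
inequality suffices. The second is the study of a $3\times3$ matrix recursion over a
whole inner loop (Lemmas~11--16 there), by means of spectral radii, an explicit inverse
and a change of norm. We use only that the snapshot is at most $K$ steps old. A
geometric bound that shrinks by a constant factor every $K$ steps then controls the
snapshot as well as the current iterate, so it can be propagated one step at a time.

The individual tools are known. The split into optimality, consensus and tracking errors
is that of~\cite{QuLi,PuNedic}, and weighted maximum norms already appear
in~\cite{XKK}. Subtracting the gradient from the tracker is a standard change of
coordinates; see~\cite{Bin} and, for the stochastic form centered at $x^*$,
\cite[Section~2.3]{ACS}. Passing a geometric bound around a cycle of inequalities is the
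idea of the small-gain proof in~\cite{DIGing}. The induction over a bounded delay
follows~\cite{FAJ} (see also~\cite[Lemma~3.1]{FJ}), and stored gradients are treated as
delays in~\cite{GOP,ZHM}. Centralized SVRG with last-iterate snapshots is analyzed
through the distance to $x^*$ in~\cite{Tan}. Our contribution is the observation that,
combined in this way, very crude estimates already give the full rate. The proof does
not invoke any result of these papers.

\section{\GT: Convergence Analysis}
Bold letters denote vectors in $\R^{np}$ obtained by stacking the vectors of the $n$
nodes, and $W$ acts on them as $W\otimes I_p$. We set
\[
\mb{x}^*\triangleq\mb{1}_n\otimes x^*,\qquad
\nabla\mb{f}(\mb{x})\triangleq\big(\nabla f_i(x_i)\big)_{i=1}^n,\qquad
J\triangleq\tfrac1n\mb{1}_n\mb{1}_n^\top\otimes I_p,\qquad
\delta\triangleq1-\sigma\in(0,1].
\]
Thus $J$ is the orthogonal projection that replaces every $x_i$ by the mean $\bar x$,
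and $\nabla\mb{f}$ is $L$-Lipschitz.

We index all variables by the single counter $\ell=tK+k$, which is consistent with the
outer update. Algorithm~\ref{alg} becomes
\begin{gather}
\mb{x}^{\ell+1}=W\mb{x}^\ell-\alpha\mb{y}^\ell,\qquad
\mb{y}^{\ell+1}=W\mb{y}^\ell+\mb{v}^{\ell+1}-\mb{v}^\ell,\qquad
\mb{y}^0=\mb{v}^0,\label{xy}\\
v_i^\ell=\nabla f_{i,s_i^\ell}(x_i^\ell)-\nabla f_{i,s_i^\ell}(x_i^{\tau(\ell)})
+\nabla f_i(x_i^{\tau(\ell)}).\label{v}
\end{gather}
The snapshot time is $\tau(\ell)=tK$ for $tK<\ell\le(t+1)K$. For $\ell=0$ we take
$\tau(0)=0$ and any $s_i^0$, so that the first two terms of~\eqref{v} cancel. In all
cases $\ell-K\le\tau(\ell)\le\ell$.

\subsection{Preliminaries}
For a random vector $\mb{u}$, let
\[
\|\mb{u}\|\triangleq\big(\E|\mb{u}|^2\big)^{1/2}.
\]
This $L^2$ norm satisfies the triangle and Cauchy--Schwarz inequalities. It is finite for
every vector below, since each takes finitely many values.

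The samples drawn before step $\ell$ generate a $\sigma$-algebra $\mc{F}^\ell$ and
determine $\mb{x}^0,\dots,\mb{x}^\ell$. Averaging~\eqref{v} over $s_i^\ell$ therefore
gives
\begin{equation}\label{unbiased}
\E[\mb{v}^\ell\mid\mc{F}^\ell]=\nabla\mb{f}(\mb{x}^\ell).
\end{equation}
A doubly stochastic matrix has largest singular value $1$, with singular vector
$\mb{1}_n$. Hence
\begin{equation}\label{mix}
JW=WJ=J,\qquad \|W\mb{u}\|\le\|\mb{u}\|,\qquad
\|W\mb{u}\|\le\sigma\|\mb{u}\|\ \text{ if }J\mb{u}=\mb{0}.
\end{equation}
We center the iterate and the estimator at the solution, and subtract the centered
estimator from the tracker:
\[
\mb{e}^\ell\triangleq\mb{x}^\ell-\mb{x}^*,\qquad
\mb{g}^\ell\triangleq\mb{v}^\ell-\nabla\mb{f}(\mb{x}^*),\qquad
\mb{z}^\ell\triangleq\mb{y}^\ell-\mb{g}^\ell.
\]
Substituting into~\eqref{xy} yields the first two of the identities
\begin{equation}\label{ez}
\mb{e}^{\ell+1}=W\mb{e}^\ell-\alpha(\mb{z}^\ell+\mb{g}^\ell),\qquad
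\mb{z}^{\ell+1}=W\mb{z}^\ell+(W-I)\mb{g}^\ell,\qquad
J\mb{z}^\ell=\mb{0}.
\end{equation}
The third holds because $J\mb{z}^{\ell+1}=J\mb{z}^\ell$ and
$J\mb{z}^0=J\nabla\mb{f}(\mb{x}^*)=\mb{1}_n\otimes\nabla f(x^*)=\mb{0}$.

\subsection{Auxiliary Results}
The optimality, consensus and tracking errors are the numbers
\[
a_\ell\triangleq\|J\mb{e}^\ell\|,\qquad
b_\ell\triangleq\|(I-J)\mb{e}^\ell\|=\|\mb{x}^\ell-J\mb{x}^\ell\|,\qquad
c_\ell\triangleq\|\mb{z}^\ell\|.
\]

\begin{lem}\label{four}
For every $\ell\ge0$,
\begin{align}
\|\mb{g}^\ell\|&\le L\|\mb{e}^\ell\|+2L\|\mb{e}^{\tau(\ell)}\|,\label{G}\\
c_{\ell+1}&\le\sigma c_\ell+2\|\mb{g}^\ell\|,\label{C}\\
b_{\ell+1}&\le\sigma b_\ell+\alpha\big(c_\ell+\|\mb{g}^\ell\|\big),\label{B}\\
a_{\ell+1}^2&\le(1-2\alpha\mu)a_\ell^2+2\alpha La_\ell b_\ell
+\alpha^2\|\mb{g}^\ell\|^2.\label{A}
\end{align}
\end{lem}

\begin{proof}
By~\eqref{v},
\[
g_i^\ell=\big[\nabla f_{i,s_i^\ell}(x_i^\ell)-\nabla f_{i,s_i^\ell}(x_i^{\tau(\ell)})\big]
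+\big[\nabla f_i(x_i^{\tau(\ell)})-\nabla f_i(x^*)\big].
\]
Smoothness gives
$\|\mb{g}^\ell\|\le L\|\mb{e}^\ell-\mb{e}^{\tau(\ell)}\|+L\|\mb{e}^{\tau(\ell)}\|$,
which implies~\eqref{G}.

For~\eqref{C}, take norms in the second identity of~\eqref{ez}, using~\eqref{mix} and
$J\mb{z}^\ell=\mb{0}$. For~\eqref{B}, apply the projection $I-J$, which commutes with
$W$, to the first identity and take norms.

Applying $J$ instead gives $J\mb{e}^{\ell+1}=J(J\mb{e}^\ell-\alpha\mb{g}^\ell)$, so
\begin{equation}\label{expand}
a_{\ell+1}^2\le\|J\mb{e}^\ell-\alpha\mb{g}^\ell\|^2
=a_\ell^2-2\alpha\,\E\langle J\mb{e}^\ell,\mb{g}^\ell\rangle+\alpha^2\|\mb{g}^\ell\|^2.
\end{equation}
By~\eqref{unbiased},
\[
\E\langle J\mb{e}^\ell,\mb{g}^\ell\rangle
=\E\big\langle J\mb{e}^\ell,\nabla\mb{f}(J\mb{x}^\ell)-\nabla\mb{f}(\mb{x}^*)\big\rangle
+\E\big\langle J\mb{e}^\ell,\nabla\mb{f}(\mb{x}^\ell)-\nabla\mb{f}(J\mb{x}^\ell)\big\rangle.
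\]
The first term equals
$n\,\E\langle\bar x^\ell-x^*,\nabla f(\bar x^\ell)-\nabla f(x^*)\rangle$, which is at
least $\mu a_\ell^2$ by strong convexity. The second is at least $-La_\ell b_\ell$ by
Cauchy--Schwarz and smoothness. This proves~\eqref{A}.
\end{proof}

\subsection{Main Results}
We measure progress by
\[
V_\ell\triangleq\max\Big\{a_\ell,\ 2Q\,b_\ell,\ \frac{\delta}{14L}\,c_\ell\Big\},
\qquad\text{so that}\qquad
\|\mb{e}^\ell\|\le a_\ell+b_\ell\le\tfrac32V_\ell.
\]
The weights can be read off from Lemma~\ref{four}. Inequality~\eqref{A} tolerates a
consensus error of order $a_\ell/Q$, and~\eqref{C} sustains a tracking error of order
$\|\mb{g}^\ell\|/\delta$.

\begin{theorem}\label{rate}
Let $0<\alpha\le\frac{\delta^2}{50QL}$ and $K\ge1$, and put
$\rho\triangleq\max\big\{1-\frac{\alpha\mu}{8},\,(\frac23)^{1/K}\big\}$. Then
$V_\ell\le\rho^\ell V_0$ for every $\ell\ge0$.
\end{theorem}

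\begin{proof}
The case $\ell=0$ is trivial. Suppose that the claim holds up to $\ell$, and put
$r=\rho^\ell V_0$. Then $V_\ell\le r$ and $V_{\tau(\ell)}\le\rho^{-K}r\le\frac32r$,
so~\eqref{G} gives
\[
\|\mb{g}^\ell\|\le L\cdot\tfrac32r+2L\cdot\tfrac94r=6Lr.
\]
Insert this bound, together with $a_\ell\le r$, $b_\ell\le r/(2Q)$ and
$c_\ell\le14Lr/\delta$, into~\eqref{C}--\eqref{A}. The step-size condition implies
$1-2\alpha\mu\ge0$ and $\alpha L^2\le\mu/50$, and we obtain
\begin{align*}
\frac{\delta}{14L}\,c_{\ell+1}
&\le\Big(\sigma+\frac{12}{14}\,\delta\Big)r=\Big(1-\frac\delta7\Big)r,\\
2Q\,b_{\ell+1}
&\le\Big(\sigma+2Q\alpha\cdot\frac{20L}{\delta}\Big)r\le\Big(1-\frac\delta5\Big)r,\\
a_{\ell+1}^2
&\le\big(1-2\alpha\mu+\alpha\mu+36\alpha^2L^2\big)r^2
\le\Big(1-\frac{\alpha\mu}4\Big)r^2\le\Big(1-\frac{\alpha\mu}8\Big)^2r^2.
\end{align*}
Since $\alpha\mu\le\delta$, it follows that
$V_{\ell+1}\le(1-\frac{\alpha\mu}8)r\le\rho^{\ell+1}V_0$.
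\end{proof}

\textbf{Proof of Theorem~\ref{main}:}
The chosen parameters satisfy $K\ge4/(\alpha\mu)$. Hence
$(1-\frac{\alpha\mu}8)^K\le e^{-1/2}<\frac23$, and so $\rho^K=\frac23$. By
Theorem~\ref{rate},
\begin{equation}\label{outer}
\sum_{i=1}^n\E|x_i^{t,0}-x^*|^2=\|\mb{e}^{tK}\|^2\le\frac94\Big(\frac49\Big)^tV_0^2.
\end{equation}
One outer iteration costs a node at most $M+2K$ component gradients. For
$0<\epsilon\le V_0^2$, accuracy $\epsilon$ is therefore reached within
\begin{equation}\label{count}
\left(M+2\left\lceil\frac{200Q^2}{(1-\sigma)^2}\right\rceil\right)
\left\lceil1+\log_{9/4}\frac{V_0^2}{\epsilon}\right\rceil
\end{equation}
evaluations per node, where
$V_0=\max\big\{|J\mb{x}^0-\mb{x}^*|,\ 2Q|\mb{x}^0-J\mb{x}^0|,\
\frac{1-\sigma}{14L}|\nabla\mb{f}(\mb{x}^*)|\big\}$. \hfill$\square$

\begin{rem}
The bound~\eqref{outer} needs only $\alpha\le\delta^2/(50QL)$ and $K\ge4/(\alpha\mu)$.
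Both hold for the parameters of~\cite[Theorem~3]{XKK}, namely
$\alpha=\frac{(1-\sigma^2)^2}{200QL}$ and $K\ge\frac{801Q^2}{(1-\sigma^2)^2}\log(20c)$
with $c\ge1$. Moreover, the proof applies to any deterministic snapshot times with
$\ell-K\le\tau(\ell)\le\ell$. It thus covers the version of \GT{} in~\cite{XKKj}, in
which $\tau(\ell)=K\lfloor\ell/K\rfloor$.
\end{rem}

\begin{rem}\label{convex}
The same induction gives a better rate when every $f_i$ is convex, as is the case
in~\cite{XKK}. As in the usual descent lemma for decentralized SGD~\cite{Kol}, convexity
and smoothness of $f_i$ at $x_i$ give
\[
\langle\bar x-x^*,\nabla f_i(x_i)\rangle\ge f_i(\bar x)-f_i(x^*)-\tfrac L2|x_i-\bar x|^2.
\]
Sum over $i$, and use~\eqref{unbiased}, $\nabla f(x^*)=0$ and
$f(\bar x)-f(x^*)\ge\frac\mu2|\bar x-x^*|^2$. This yields
$2\,\E\langle J\mb{e}^\ell,\mb{g}^\ell\rangle\ge\mu a_\ell^2-Lb_\ell^2$,
so~\eqref{expand} gives
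\[
a_{\ell+1}^2\le(1-\alpha\mu)a_\ell^2+\alpha Lb_\ell^2+\alpha^2\|\mb{g}^\ell\|^2.
\]
Use this in place of~\eqref{A}, change the weight $2Q$ in $V_\ell$ to $2\sqrt Q$, and
take $\alpha=\min\big\{\frac{\delta^2}{50\sqrt QL},\frac1{72QL}\big\}$. In the proof of
Theorem~\ref{rate}, the bounds $6Lr$, $(1-\frac\delta7)r$ and $(1-\frac\delta5)r$ are
unchanged, and
$a_{\ell+1}^2\le(1-\alpha\mu+\frac{\alpha\mu}4+\frac{\alpha\mu}2)r^2
=(1-\frac{\alpha\mu}4)r^2$ as before. With $K=\lceil4/(\alpha\mu)\rceil$, the complexity
becomes $\mc{O}\big((M+Q^2+Q^{3/2}/(1-\sigma)^2)\log\frac1\epsilon\big)$.
\end{rem}

\end{document}
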